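\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{Invariant sets via immersion for equicontinuous discrete-time systems: accuracy and lifting dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The immersion method of Wang, Jungers and Ong obtains an invariant set of a constrained nonlinear system in $\R^n$ from a lifted linear model, by tightening the constraints with the accumulated mismatch of the model. Their theory makes the one-step mismatch small, which does not prevent the resulting set from being empty. In this paper, we control the accumulated mismatch. On a compact invariant set $K$, it can be made arbitrarily small if and only if the iterates of the system are equicontinuous. If the iterates are uniformly Lipschitz and the map is injective on $K$, accumulated mismatch $\eps$ is achieved in dimension $O(\eps^{-n}\log^{n+1}(1/\eps))$, however slowly the transients decay. Without injectivity, the bound is $O(\eps^{-n}\log^{3n+3}(H/\eps))$, where $H$ is a settling time. For $n\ge2$, the exponent $n$ is optimal in the worst case. For every constraint set in $K$, such a model gives an invariant inner approximation of the \emph{maximal admissible invariant set} that contains all states whose trajectories satisfy the constraints with margin $2\eps$. Under the four assumptions of Wang, Jungers and Ong, a possibly larger model gives the maximal set exactly. These are existence results.
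\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Invariant sets, nonlinear systems, state immersion, Koopman operator}

\section{Introduction}
Invariant sets certify that a dynamical system satisfies its constraints for all time, and they are a basic ingredient of constrained control \cite{Bla}. For linear systems, the \emph{maximal admissible invariant set} and its robust version are well understood \cite{GT,KG}. For nonlinear systems one usually settles for approximations, obtained for instance by semidefinite programming \cite{OTH}. Wang, Jungers and Ong \cite{WJO} proposed to transfer the linear theory through an \emph{approximate immersion}, that is, a map $T$ under which the dynamics is linear up to a bounded mismatch. Related lifted models are used for backward reachability in \cite{BALO}.

For systems that are not exactly immersible, \cite{WJO} has two main results. Under stability and equicontinuity assumptions, the one-step mismatch can be made smaller than any $\delta>0$ (Theorem 3 there). If the constraints are tightened by the accumulated mismatch, the preimage of the resulting linear invariant set is an invariant inner approximation (Theorem 5 there). The two results do not combine into a guarantee of accuracy. A small one-step mismatch may accumulate without bound, and the inner approximation is then empty; see Example 2 below. The dimension is also left open. For uniformly Lipschitz iterates, the pigeonhole argument in \cite{WJO} yields $\exp(O(\delta^{-n}\log(1/\delta)))$.

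Linear models that remain valid for all time have been studied from several directions. Kvalheim and Arathoon \cite{KA} characterize the flows on compact sets and on basins of attraction that embed exactly into linear ones, and Liu, Ozay and Sontag \cite{LOS} give obstructions. In both works the state may be a nonlinear function of the lifted state, whereas the method of \cite{WJO} needs a linear output. Korda and Mezi\'c \cite{KM} prove that Koopman eigenfunctions span a dense space on a finite-time flow-out of a non-recurrent set. Carleman truncations of polynomial maps converge geometrically and uniformly in time under additional hypotheses \cite{WL}, and for such maps they can be much smaller than the models below. For equicontinuous systems, the Jacobs--de Leeuw--Glicksberg splitting \cite{dLG} separates an almost periodic part from a decaying part. It gives no dimension bound, and storing the decaying part in delay coordinates costs a dimension proportional to the settling time. We are not aware of an earlier bound on the dimension of an infinite-horizon linear model that uses only a Lipschitz constant of the iterates and the size of the domain.

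This paper makes three contributions. Let $K$ be a compact invariant set in the ball of radius $R$. First, we show that the accumulated mismatch on $K$ can be made arbitrarily small if and only if the iterates are equicontinuous on $K$ (Theorem \ref{thm:exist}). Second, and this is the main result, we bound the dimension $m$ needed for accumulated mismatch $\eps\le R$ when the iterates are $L$-Lipschitz on $K$. With $\vartheta=LR/\eps$, Theorems \ref{thm:inj} and \ref{thm:gen} give
\[
m\le\kappa_n\vartheta^n\log^{n+1}(2\vartheta)\ \text{ for injective maps},\qquad
m\le\kappa_n\vartheta^n\log^{3n+3}(2\vartheta H)\ \text{ in general},
\]
where $\kappa_n$ depends only on $n$ and $H$ is a settling time. No attractor, convergence rate or differentiability is assumed. For $n\ge2$, there are systems that satisfy all the assumptions of \cite{WJO} and need $m\ge(R/\eps)^n/\kappa_n$ (Proposition \ref{prop:lower}). Third, we show that the tightening loses at most a margin $2\eps$ for every constraint set in $K$ (Theorem \ref{thm:inner}), and that under the assumptions of \cite{WJO} a suitable model loses nothing (Theorem \ref{thm:exact}).

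Theorem \ref{thm:exist} is essentially the classical splitting \cite{dLG} in the language of immersions. The new ingredient is Lemma \ref{lem:core}, which finds one short linear recurrence for all trajectories on all time scales. It uses two known tools: a Vitali-type selection, and the idea of additive combinatorics, going back to Bogolyubov, that averaging repeatedly over almost periods leaves few frequencies \cite{TV,CLS}.

Section \ref{sec:pre} gives the definitions and assumptions. Section \ref{sec:imm} constructs the immersions, and Section \ref{sec:inv} applies them to invariant sets. Section \ref{sec:ex} contains two examples, including the lower bound. Section \ref{sec:con} concludes.

\textbf{Notation}. $\Z^+$ is the set of non-negative integers, $\B_n$ is the closed Euclidean unit ball, and $X\ominus Y=\{x:x+Y\subseteq X\}$. The norm $\|\cdot\|$ is Euclidean for vectors, and is the supremum norm for sequences and for functions on $K$. A sequence $(g_t)$ in a vector space is \emph{annihilated} by $p(z)=\sum_jp_jz^j$ if $\sum_jp_jg_{t+j}=0$ for all $t$. It has \emph{order at most $M$} if a real monic polynomial of degree $M$ annihilates it. The constant $\kappa_n$ depends only on $n$ and may change from line to line. Integrals in $\theta$ are taken over $\R/2\pi\Z$ with normalized Lebesgue measure.

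\section{Preliminaries}\label{sec:pre}
We consider the system
\begin{equation}\label{eq:sys}
x(t+1)=f(x(t)),\qquad t\in\Z^+,
\end{equation}
where $f:\R^n\to\R^n$ is continuous, and we write $f^t$ for the $t$-th iterate. A set $Z$ is \emph{invariant} if $f(Z)\subseteq Z$. For a constraint set $X$, let $O_k(X)=\{x:f^t(x)\in X,\ 0\le t\le k\}$. The \emph{maximal admissible invariant set} is $O_\infty(X)=\bigcap_kO_k(X)$.

The assumptions of \cite{WJO} are as follows. (\textbf{A1}) $f$ is Lipschitz on $X$. (\textbf{A2}) $X$ is compact and contains an invariant set with non-empty interior. (\textbf{A3}) There are a set $\mathcal A$, a number $\eps_{\mathcal A}>0$ and a class $\mathcal{KL}$ function $\beta$ such that $\mathcal A+\eps_{\mathcal A}\B_n\subseteq X$ and $\mathrm{dist}(f^t(x),\mathcal A)\le\beta(\mathrm{dist}(x,\mathcal A),t)$ for $x\in X$, $t\in\Z^+$. (\textbf{A4}) For some $k$ and some class $\mathcal K$ function $c$, $\|f^t(x)-f^t(y)\|\le c(\|x-y\|)$ for $x,y\in O_k(X)$, $t\in\Z^+$.

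We work instead on a non-empty compact invariant set $K\subseteq R\B_n$, on which we define the metric
\[
d(x,y):=\sup_{t\in\Z^+}\|f^t(x)-f^t(y)\|.
\]
Note that $d(f(x),f(y))\le d(x,y)$. We use one of the following two assumptions.

(\textbf{B}) There is a class $\mathcal K$ function $c$ with $d(x,y)\le c(\|x-y\|)$ for $x,y\in K$. Equivalently, the iterates $f^t$ are equicontinuous on $K$.

(\textbf{B}$'$) There is $L\ge1$ with $d(x,y)\le L\|x-y\|$ for $x,y\in K$.

The setting of \cite{WJO} is a special case of (\textbf{B}).

\begin{proposition}\label{prop:K}
Suppose (\textbf{A2})--(\textbf{A4}) hold. Then there is $k_1\ge1$ such that $f^t(x)+\frac12\eps_{\mathcal A}\B_n\subseteq X$ for all $x\in X$ and $t\ge k_1$. The set $K=\bigcup_{t<k_1}f^t(X)$ is compact and invariant, contains $X$, and satisfies (\textbf{B}).
\end{proposition}
Proof: As $X$ is bounded, (\textbf{A3}) gives $k_1$ with $\mathrm{dist}(f^t(x),\mathcal A)<\eps_{\mathcal A}/2$ for $x\in X$ and $t\ge k_1$. This proves the first claim. It also shows that $K$ is invariant and that $f^{k_1}(K)\subseteq O_\infty(X)$. By (\textbf{A4}), the maps $f^s\circ f^{k_1}$, $s\in\Z^+$, are equicontinuous on $K$, and only finitely many iterates remain. $\Box$

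\begin{definition}\label{def:imm}
An \emph{approximate immersion on $K$} of dimension $m$ consists of a continuous map $T:\R^n\to\R^m$, matrices $A\in\R^{m\times m}$ and $C\in\R^{n\times m}$, and a compact set $\Delta\subset\R^m$ such that
\[
CT(x)=x\quad\forall x\in\R^n,\qquad T(f(x))-AT(x)\in\Delta\quad\forall x\in K.
\]
Its \emph{accumulated mismatch} is the sequence of sets $F_0=\{0\}$, $F_t=\sum_{\ell<t}CA^\ell\Delta$. It is \emph{$\eps$-accurate} if $F_t\subseteq\eps\B_n$ for all $t\in\Z^+$.
\end{definition}

The first part follows \cite[Definition 5]{WJO}. We do not require $T$ to be linearly independent or $(C,A)$ to be observable, since neither property is needed for invariance. The sets $F_t$ are the ones by which \cite{WJO} tightens the constraints. Unlike $\Delta$, they do not depend on the choice of lifted coordinates. By induction,
\begin{equation}\label{eq:pred}
f^t(x)\in CA^tT(x)+F_t,\qquad x\in K,\ t\in\Z^+.
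\end{equation}

Finally, let $\Lambda:=\bigcap_tf^t(K)$. The \emph{settling time} $H(\sigma)$ is the least integer $H\ge1$ with $f^H(K)\subseteq\Lambda+\sigma\B_n$. It is finite for every $\sigma>0$, because the compact sets $f^t(K)$ decrease to $\Lambda$. We write $Ug:=g\circ f$ for the Koopman operator, which satisfies $\|Ug\|\le\|g\|$.

\section{Approximate immersion with small accumulated mismatch}\label{sec:imm}
We first approximate all trajectories by solutions of one linear recurrence. We then turn this recurrence into an approximate immersion.

\subsection{A common recurrence for all trajectories}
We use the cut-off functions $\psi_k(u):=e^{-u}\sum_{i<k}u^i/i!$. On $[0,\infty)$, $\psi_k$ decreases from $1$ to $0$ with derivative $-e^{-u}u^{k-1}/(k-1)!$, and
\begin{equation}\label{eq:psi}
1-\psi_k(u)\le\frac{u^k}{k!},\qquad\psi_k(u)\le2^ke^{-u/2},\qquad\int_0^\infty\psi_k(u)\,du=k.
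\end{equation}
Let $\chi(u):=e^{-u/4}$ for $u\ge0$ and $\chi(u):=e^{-3u}$ for $u\le0$. The letter $\tau$ always ranges over $\{1,2,4,\dots\}$.

\begin{lemma}\label{lem:core}
Suppose $K$ is partitioned into at most $N$ non-empty cells of $d$-diameter at most $\eta$. Let $k\ge2$ be an integer, and let $(a,r)$ be either $(2,k+1)$ or $(2^k,2)$. For every horizon $t_f\in\Z^+$, there is a real monic polynomial $p$ of degree at most $2^{10}a^3kN$, with all roots in the open unit disc, that has the following property. For every $x\in K$, there are finitely many sequences $y^\tau:\Z\to\R^n$, annihilated by $p$, such that
\begin{align}
\Big\|f^t(x)-\sum_\tau y^\tau_t\Big\|&\le E:=50r\eta+26RkN^22^{-k},\qquad0\le t\le t_f,\label{eq:E}\\
\sum_\tau\sup_{t\in\Z}\frac{\|y^\tau_t\|}{\chi(t/\tau)}&\le\Gamma:=10RkN^22^k.\label{eq:Gamma}
\end{align}
\end{lemma}
Proof: For $s\in\Z^+$, let $\rho_s(x):=d(x,f^s(x))$. Since $f$ does not expand $d$,
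\begin{equation}\label{eq:rho}
\rho_s(f(x))\le\rho_s(x),\qquad|\rho_s(x)-\rho_s(y)|\le2d(x,y),\qquad\rho_{s+s'}(x)\le\rho_s(x)+\rho_{s'}(x).
\end{equation}

\emph{Step 1: grouping the cells.} For a cell $Q$, let $\ell_Q$ be the largest $s\in\{0,\dots,t_f\}$ with $f^s(Q)\cap Q\ne\emptyset$. Choose $x_Q\in Q$ with $f^{\ell_Q}(x_Q)\in Q$. Let $G_Q$ be the set of cells met by $f^t(x_Q)$, $0\le t\le\ell_Q$. Along this piece of trajectory $\rho_s$ is non-increasing, and its first and last values differ by at most $2\eta$. Hence
\begin{equation}\label{eq:loop}
|\rho_s(y)-\rho_s(x_Q)|\le4\eta\quad\text{for all $s$ and all $y$ in a cell of $G_Q$.}
\end{equation}
Go through the cells in order of decreasing $\ell_Q$, and call $Q$ a \emph{leader} if $G_Q$ is disjoint from $G_J$ for every earlier leader $J$. Assign each cell $Q$ to a leader $J$ with $G_Q\cap G_J\ne\emptyset$ and $\ell_Q\le\ell_J$, each leader being assigned to itself. Applying (\ref{eq:loop}) three times, through $x_Q$ and a point of a common cell, gives
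\begin{equation}\label{eq:lead}
|\rho_s(y)-\rho_s(x_J)|\le12\eta\quad\text{for all $s$ and all $y$ in a cell assigned to $J$.}
\end{equation}
Let $N_J$ be $|G_J|$ plus the number of cells assigned to $J$. The sets $G_J$ are disjoint, so $\sum_JN_J\le2N$. Define
\[
P_J:=\{s\in\{0,\dots,\ell_J\}:\rho_s(x_J)\le13\eta\},\qquad w_J:=N_J|P_J|.
\]
The set $P_J$ contains $0$, and the following three properties hold.
\begin{itemize}
\item[(a)] $\rho_s(y)\le25\eta$ if $s\in P_J$ and $y$ lies in a cell assigned to $J$.
\item[(b)] Any trajectory spends at most $w_J$ of the times $0,\dots,t_f$ in cells assigned to $J$.
\item[(c)] $w_J>\ell_J$.
\end{itemize}
Property (a) follows from (\ref{eq:lead}). For (b), suppose $y$ and $f^s(y)$ lie in the same cell $Q$ assigned to $J$, with $s\le t_f$. Then $s\le\ell_Q\le\ell_J$ and $\rho_s(y)\le\eta$, so $s\in P_J$ by (\ref{eq:lead}). Counting from the first visit, $Q$ is thus visited at most $|P_J|$ times. The same argument with (\ref{eq:loop}) shows that the $\ell_J+1$ points $f^t(x_J)$, $0\le t\le\ell_J$, visit each cell of $G_J$ at most $|P_J|$ times. This gives (c).

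\emph{Step 2: the polynomial.} For a probability measure $\mu$ on $\Z^+$, write $\hat\mu(\theta)=\sum_s\mu(s)e^{\ii s\theta}$. Let $\mu_J$ be uniform on $P_J$, and put
\[
D(\theta):=\sum_Jw_J|\hat\mu_J(\theta)|^2 .
\]
By Parseval's identity, $\int D\,d\theta=\sum_JN_J\le2N$. For each $\tau$, cut the circle into $16a\tau$ equal closed arcs, starting at $0$. Call such an arc of level $\tau$ \emph{heavy} if $D\ge\tau/(8a^2)$ on the whole arc. The number of heavy arcs of all levels together is at most
\[
16a\int\sum_{\tau\le8a^2D(\theta)}\tau\;d\theta\le256a^3\int D\,d\theta\le512a^3N.
\]
Let $p$ be the product of $(z-e^{-1/\tau+\ii\theta_0})^{2k}$ over the heavy arcs, where $\tau$ is the level and $\theta_0$ is the midpoint of the arc. It is real because $D$ is even, and it has the stated degree. It does not depend on $x$.

\emph{Step 3: smoothing a trajectory.} Fix $x\in K$ and write $y(t)=f^t(x)$. For $t\le t_f$, let $\mathcal J(t)$ be the set of leaders to which the cells of $y(0),\dots,y(t)$ are assigned, and let $W(t):=\sum_{J\in\mathcal J(t)}w_J$. By (b), $W(t)>t$. Set $\tau_0=0$. As long as $\tau_j\le t_f$, let $\tau_{j+1}$ be the least power of two that is at least $W(\tau_j)$, and put
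\[
\nu_j:=\frac1{W(\tau_j)}\sum_{J\in\mathcal J(\tau_j)}w_J\mu_J.
\]
The times $\tau_j$ increase strictly. Let $b$ be the first index with $\tau_b>t_f$. For $j+1<b$ we have $W(\tau_{j+1})>\tau_{j+1}\ge W(\tau_j)$, so $\mathcal J$ gains a leader at each stage. Hence $b\le N$.

By (c), $\nu_j$ is supported in $[0,\tau_{j+1})$. By convexity, $|\hat\nu_j|^2\le D/W(\tau_j)\le2D/\tau_{j+1}$. We claim that
\begin{equation}\label{eq:nu}
\int|\hat\nu_j|^2d\theta\le\frac{4N}{\tau_{j+1}},\qquad|\hat\nu_j|<\frac1a\ \text{ outside the heavy arcs of level }\tau_{j+1}.
\end{equation}
The first bound is immediate. For the second, $|\hat\nu_j'|\le\tau_{j+1}$, so $\hat\nu_j$ varies by at most $\pi/(8a)<1/(2a)$ on an arc of this level. If $|\hat\nu_j|\ge1/a$ at one point of the arc, then $|\hat\nu_j|\ge1/(2a)$ on all of it, and the arc is heavy.

Define the filters $(M_jv)(t):=\sum_s\nu_j(s)v(t+s)$, with $M_{-1}$ the identity. They commute. Put $z_j:=M_{j-1}^rM_j^ry$ for $0\le j<b$. The support of $\nu_j$ contains that of $\nu_{j-1}$. By (a) and (\ref{eq:rho}), every $s$ in this support satisfies $\rho_s(y(t))\le25\eta$ for all $t\ge\tau_j$. Subadditivity then gives $\|z_j(t)-y(t)\|\le50r\eta$ for $t\ge\tau_j$.

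Let $\alpha_0:=0$ and $\alpha_j(t):=\psi_k(t/\tau_j)$ for $1\le j\le b$, and define
\[
\tilde y(t):=\sum_{j=0}^{b-1}\big(\alpha_{j+1}(t)-\alpha_j(t)\big)z_j(t),\qquad t\in\Z^+.
\]
The weights are non-negative. Given $t\le t_f$, let $i$ be the least index with $\tau_i>t$. The terms with $j<i$ have $\tau_j\le t$, and their total weight is $\alpha_i(t)\ge1-1/k!$. Therefore
\begin{equation}\label{eq:smooth}
\|\tilde y(t)-y(t)\|\le50r\eta+2R/k!\le50r\eta+4R2^{-k},\qquad0\le t\le t_f.
\end{equation}

\emph{Step 4: expansion in damped modes.} The sequence $\tilde y$ is a signed sum of fewer than $2N$ terms $\alpha_jz_{j-1}$ and $\alpha_jz_j$ with $j\ge1$. Each of them has the form $\psi_k(u)(M^rv)(t)$, where $\tau=\tau_j$, $u=t/\tau$, $M=M_{j-1}$ and $\|v\|\le R$. Write $\nu=\nu_{j-1}$. We modify such a term three times.

First, set $v(t)=0$ for $t\ge6k\tau$. As $r\le k+1$, this changes nothing for $u\le4k$. For $u>4k$ it changes the term by at most $R\psi_k(4k)\le R2^{-k}$. With $\hat v(\theta)=\sum_tv(t)e^{-\ii t\theta}$, the term is now
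\[
\psi_k(u)\int\hat v(\theta)\hat\nu(\theta)^re^{\ii t\theta}d\theta .
\]
By the Cauchy--Schwarz inequality and (\ref{eq:nu}),
\[
\int\|\hat v\|\,|\hat\nu|\,d\theta\le(6k\tau R^2)^{1/2}(4N/\tau)^{1/2}\le5RkN.
\]

Second, restrict the integral to the heavy arcs of level $\tau$. Elsewhere $|\hat\nu|^{r-1}\le a^{1-r}=2^{-k}$, so the change is at most $5RkN2^{-k}$.

Third, on a heavy arc with midpoint $\theta_0$, write $e^{\ii t\theta}=e^{\ii t\theta_0}e^{\ii\gamma u}$ with $|\gamma|\le\pi/(16a)\le1/8$. Replace $e^{\ii\gamma u}$ by its Taylor polynomial of degree $k-1$. By (\ref{eq:psi}), for $u\ge0$,
\[
\psi_k(u)\frac{(u/8)^k}{k!}\le2^{-k}e^{-u/2}\frac{(u/2)^k}{k!}\le2^{-k},
\]
so the change is again at most $5RkN2^{-k}$.

The modified term is a sum, over heavy arcs, of $e^{(-1/\tau+\ii\theta_0)t}$ times a polynomial in $t$ of degree less than $2k$. This formula defines it for all $t\in\Z$, and $p$ annihilates it. Its norm is at most $5RkN|\psi_k(u)|e^{|u|/8}\le5RkN2^k\chi(u)$, where for $u<0$ we use $|\psi_k(u)|\le e^{2|u|}$. Let $y^\tau$ be the real part of the signed sum of the modified terms of level $\tau$. Then (\ref{eq:Gamma}) holds. Each term was changed by at most $11RkN2^{-k}$, and with (\ref{eq:smooth}) this gives (\ref{eq:E}). $\Box$

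\begin{remark}\label{rem:glue}
Under (\textbf{B}), the approximants can be made continuous in $x$, with error less than $E+\eta$. Indeed, $d$ is then continuous, so finitely many open $d$-balls of radius $\eta$ cover $K$. Combine the approximants of their centres by a subordinate partition of unity. The recurrence and (\ref{eq:Gamma}) are preserved by convex combinations.
\end{remark}

\subsection{Linear prediction over an infinite horizon}
The degree in Lemma \ref{lem:core} does not depend on $t_f$, so we can let $t_f$ tend to infinity. Write $Y(x):=(f^t(x))_{t\in\Z^+}$ for the trajectory of $x$. Under (\textbf{B}), $Y$ is continuous on $K$ in the supremum norm.

\begin{proposition}\label{prop:pred}
Suppose (\textbf{B}) holds, and let $\eps_0>0$. There are a finite-dimensional shift-invariant space $\V$ of bounded sequences $\Z^+\to\R^n$ and a continuous map $S:K\to\V$ such that $\|S(x)-Y(x)\|<\eps_0$ for all $x\in K$. If (\textbf{B}$'$) holds and $\eps_0\le R$, one can take $\dim\V\le\kappa_n\vartheta_0^n\log^{n+1}(2\vartheta_0)$, where $\vartheta_0=LR/\eps_0$.
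\end{proposition}
Proof: We first choose the parameters of Lemma \ref{lem:core} so that $E+\eta\le\eps_0$. The cells are the intersections of $K$ with the cubes of a grid. Under (\textbf{B}), take $(a,r)=(2^k,2)$ and $\eta=\eps_0/202$. Then $N$ does not depend on $k$, and any large $k$ works. Under (\textbf{B}$'$), take $(a,r)=(2,k+1)$ and $\eta=\eps_0/(202k)$. Then $(50r+1)\eta\le\eps_0/2$, and cubes of side $\eta/(L\sqrt n)$ give $N\le(\kappa_nk\vartheta_0)^n$. With a large enough constant, $k=\lceil\kappa_n\log(2\vartheta_0)\rceil$ gives $26RkN^22^{-k}\le\eps_0/2$.

Apply the lemma for each $t_f$, and multiply the polynomial by a power of $z$ so that its degree is exactly $M=2^{10}a^3kN$. The roots lie in the unit disc, so along a subsequence these polynomials converge to a real monic polynomial $p$ of degree $M$. Fix $x$. Its approximants are bounded by $R+E$ on $[0,t_f]$, so a further subsequence converges at every $t\in\Z^+$. The limit is annihilated by $p$ and lies within $E$ of $Y(x)$. Let $\V$ be the space of bounded sequences annihilated by $p$, which has dimension at most $nM$. The construction in Remark \ref{rem:glue} gives $S$. $\Box$

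Let $A_0$ be the shift on $\V$, and let $C_0$ be evaluation at $t=0$. Both have norm at most one. Hence $\V=\V_s\oplus\V_u$, where $A_0$ is Schur stable on $\V_s$ and is diagonalizable over $\mathbb C$ with eigenvalues of modulus one on $\V_u$. Let $\Pi$ be the projection onto $\V_u$ along $\V_s$, and let $A_u$ be the restriction of $A_0$ to $\V_u$. There are times $t_j\to\infty$ with $A_0^{t_j}\to\Pi$, so $\|\Pi\|\le1$ and $\|A_u^{-1}\|\le1$. The next lemma makes the non-decaying part of the model exact.

\begin{lemma}\label{lem:pers}
In the setting of Proposition \ref{prop:pred}, there is a continuous map $\Phi_u:K\to\V_u$ with $\Phi_u\circ f=A_0\Phi_u$ and $\|\Phi_u-\Pi S\|\le2\eps_0$. The function $\bar g:=C_0\Phi_u$ satisfies $\|\bar g\|\le R+\eps_0$ and
\begin{equation}\label{eq:gbar}
\|x-\bar g(x)\|\le2d(x,z)+5\eps_0,\qquad x\in K,\ z\in\Lambda.
\end{equation}
The sequence $(U^t\bar g)_{t\in\Z^+}$ has order at most $\dim\V$.
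\end{lemma}
Proof: Comparison with $Y$ gives $\|S(f^s(x))-A_0^sS(x)\|\le2\eps_0$ and $\|S(x)-S(y)\|\le d(x,y)+2\eps_0$. The averages
\[
\frac1j\sum_{s=0}^{j-1}A_u^{-s}\,\Pi S\circ f^s
\]
are bounded by $R+\eps_0$, and they are equicontinuous by (\textbf{B}). Let $\Phi_u$ be a uniform limit of a subsequence. Telescoping gives $\Phi_u\circ f=A_0\Phi_u$. The two comparisons give $\|\Phi_u-\Pi S\|\le2\eps_0$ and $\|\Phi_u(x)-\Phi_u(y)\|\le d(x,y)+2\eps_0$.

Let $z\in\Lambda$, and write $z=f^t(z_t)$ with $z_t\in K$. Then $z$ is within $\eps_0$ of $C_0A_0^tS(z_t)$. Moreover, $C_0A_0^t(I-\Pi)S(z_t)\to0$ as $t\to\infty$, and $C_0A_0^t\Pi S(z_t)$ is within $2\eps_0$ of $C_0A_0^t\Phi_u(z_t)=\bar g(z)$. Hence $\|z-\bar g(z)\|\le3\eps_0$, and (\ref{eq:gbar}) follows from the triangle inequality. The last claim follows from $U^t\bar g=C_0A_0^t\Phi_u$ and the Cayley--Hamilton theorem. $\Box$

\subsection{Existence of accurate immersions}
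Accurate prediction is weaker than small accumulated mismatch, because $F_t$ adds up the worst mismatch of every step. The following lemma identifies the quantity to control.

\begin{lemma}\label{lem:seq}
Let $g_t:K\to\R^n$, $t\in\Z^+$, be continuous functions with $g_0(x)=x$, and suppose that $(g_t)$ has order at most $M$. Then there is an approximate immersion on $K$ of dimension $nM$, with convex $\Delta$, such that
\[
CA^tT=g_t\ \text{ on }K,\qquad F_t\subseteq\Big(\sum_{\ell<t}\|Ug_\ell-g_{\ell+1}\|\Big)\B_n.
\]
\end{lemma}
Proof: Let $T=(g_0,\dots,g_{M-1})$. Extend $g_0$ to $\R^n$ as the identity, and the other blocks by Tietze's theorem. Let $A$ be the block companion matrix of the recurrence and $C=[I_n\ 0]$, so that $CA^tT=g_t$ on $K$. Let $\Delta$ be the convex hull of the values of $T\circ f-AT$ on $K$. The bound follows from $CA^\ell(T\circ f-AT)=Ug_\ell-g_{\ell+1}$. $\Box$

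\begin{theorem}\label{thm:exist}
Let $K$ be a non-empty compact invariant set. System (\ref{eq:sys}) has an $\eps$-accurate approximate immersion on $K$ for every $\eps>0$ if and only if (\textbf{B}) holds. In that case, given $\eps>0$ and $k_1\in\Z^+$, one can also arrange that $F_t=\{0\}$ for $t\le k_1$.
\end{theorem}
Proof: Suppose such immersions exist. By (\ref{eq:pred}), each $f^t$ is within $\eps$ of $CA^tT$ on $K$. The functions $CA^tT$ therefore form a bounded subset of a finite-dimensional space of continuous functions. As $\eps$ is arbitrary, $\{f^t\}$ is totally bounded in the supremum norm, and hence equicontinuous.

Conversely, suppose (\textbf{B}) holds, and apply Lemma \ref{lem:pers} with $\eps_0=\eps/10$. Choose $\sigma>0$ with $c(\sigma)\le\eps/4$, and an integer $H>k_1$ with $H\ge H(\sigma)$. By (\ref{eq:gbar}), $\|f^H-U^H\bar g\|\le\eps$. Put $g_t=f^t$ for $t<H$ and $g_t=U^t\bar g$ for $t\ge H$. This sequence has order at most $H+\dim\V$. The difference $Ug_t-g_{t+1}$ vanishes except at $t=H-1$, where its norm is at most $\eps$. Lemma \ref{lem:seq} completes the proof. $\Box$

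\subsection{The lifting dimension}
The dimension in the last proof grows linearly with the settling time. For injective maps, this dependence can be removed.

\begin{theorem}\label{thm:inj}
Suppose (\textbf{B}$'$) holds and $f$ is injective on $K$. Let $0<\eps\le R$ and $\vartheta=LR/\eps$. Then System (\ref{eq:sys}) has an $\eps$-accurate approximate immersion on $K$ of dimension
\[
m\le\kappa_n\vartheta^n\log^{n+1}(2\vartheta).
\]
Moreover, $A$ has bounded powers, and $\Delta=B(\eps\B_n)$ for a matrix $B\in\R^{m\times n}$ with $CB=I_n$ and $AB=0$.
\end{theorem}
Proof: Apply Proposition \ref{prop:pred} and Lemma \ref{lem:pers} with $\eps_0=\eps/3$. Choose a norm $|\cdot|_*$ on $\V_s$ in which $A_0$ has norm $\lambda<1$. We construct continuous maps $\Psi_j:K\to\V$ such that
\begin{equation}\label{eq:Psi}
\|\Psi_j(x)-Y(x)\|<\eps,\qquad r_j(x):=A_0\Psi_j(x)-\Psi_j(f(x))\in\V_s,\qquad x\in K.
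\end{equation}
The map $\Psi_0:=\Phi_u+(I-\Pi)S$ has these properties.

Let $\Psi_j$ be given. Since $f$ is a homeomorphism from $K$ onto $f(K)$, the map $r_j\circ f^{-1}$ is continuous on $f(K)$. By Tietze's theorem and radial truncation, it extends to a continuous map $v:K\to\V_s$ with $\max|v|_*=\max|r_j|_*$. At a point $x=f(x')$ we have $\Psi_j(x)+v(x)=A_0\Psi_j(x')$, and $Y(x)$ is the shift of $Y(x')$. Hence $\|\Psi_j+v-Y\|<\eps$ holds on $f(K)$, and so on an open neighbourhood of $f(K)$ in $K$. Let $\zeta:K\to[0,1]$ be continuous, equal to $1$ on $f(K)$ and to $0$ outside this neighbourhood. Put $\Psi_{j+1}:=\Psi_j+\zeta v$.

The inequality in (\ref{eq:Psi}) persists by convexity. Also $\Psi_{j+1}\circ f=A_0\Psi_j$, so $r_{j+1}=A_0(\zeta v)$ takes values in $\V_s$, and $\max|r_{j+1}|_*\le\lambda\max|r_j|_*$. Since $|\Psi_{j+1}-\Psi_j|_*\le\max|r_j|_*$, the maps $\Psi_j$ converge uniformly to a continuous map $\Phi$ with
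\begin{equation}\label{eq:eig}
\Phi(f(x))=A_0\Phi(x),\qquad\|x-C_0\Phi(x)\|\le\eps,\qquad x\in K.
\end{equation}
Choose a basis of $\V$, extend $\Phi$ continuously to $\R^n$, and set
\[
T(x)=\begin{pmatrix}x-C_0\Phi(x)\\ \Phi(x)\end{pmatrix},\quad A=\begin{pmatrix}0&0\\0&A_0\end{pmatrix},\quad B=\begin{pmatrix}I_n\\0\end{pmatrix},\quad C=\begin{pmatrix}I_n&C_0\end{pmatrix}.
\]
By (\ref{eq:eig}), $T(f(x))-AT(x)\in B(\eps\B_n)$ on $K$. As $AB=0$, we get $F_t=\eps\B_n$ for all $t\ge1$. The dimension is $n+\dim\V$. $\Box$

\begin{remark}
By (\ref{eq:eig}), the state lies within $\eps$ of a combination of at most $\kappa_n\vartheta^n\log^{n+1}(2\vartheta)$ continuous generalized Koopman eigenfunctions on all of $K$. The sampled flow of a Lipschitz differential equation is injective. If that flow leaves $K$ invariant and is $L$-Lipschitz on $K$ at all positive times, the bound holds for every sampling period.
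\end{remark}

When trajectories merge, the extension step above is not available. We replace it by averaging the predictor along trajectories, over windows that grow with time.

\begin{theorem}\label{thm:gen}
Suppose (\textbf{B}$'$) holds. Let $0<\eps\le R$, $\vartheta=LR/\eps$ and $H=H(\eps/(8L))$. Then System (\ref{eq:sys}) has an $\eps$-accurate approximate immersion on $K$, with convex $\Delta$, of dimension
\[
m\le\kappa_n\vartheta^n\log^{3n+3}(2\vartheta H).
\]
\end{theorem}
Proof: \emph{Step 1: parameters.} Take $\bar g$ from Lemma \ref{lem:pers} with $\eps_0=\eps/20$. Then $\|U^t\bar g-f^t\|$ is at most $3R$ for all $t$, and at most $\eps/2$ for $t\ge H$. Let $I$ be the least non-negative integer with $2^I\ge H$. We use Lemma \ref{lem:core} with
\[
(a,r)=(2,k+1),\qquad\eps'=\frac{\eps}{1000k^2},\qquad\eta=\frac{\eps'}{202k},\qquad N\le(\kappa_n\vartheta k^3)^n.
\]
Here $k=\lceil\kappa_n\log(2\vartheta H)\rceil$, with a constant so large that $k\ge I+4$ and $26RkN^22^{-k}\le\eps'/2$. Then $E+\eta\le\eps'$, $R\le2^k\eps'$ and $\Gamma\le4^k\eps'$. The horizon $t_f$ is chosen later; none of these quantities depends on it. By Remark \ref{rem:glue}, we obtain continuous functions $y^\tau_t$ on $K$ that satisfy (\ref{eq:Gamma}) at each point, and whose sum $y_t$ satisfies $\|y_t-f^t\|\le\eps'$ for $0\le t\le t_f$.

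\emph{Step 2: averaged predictors.} For $0\le i\le I$, discard the fast modes by setting $y^{[i]}_t:=\sum_{\tau\ge2^i/(6k)}y^\tau_t$. Thus $y^{[0]}_t=y_t$. By (\ref{eq:Gamma}),
\[
\|y^{[i]}_t-y_t\|\le\Gamma e^{-3k/2}\le\eps'\quad(t\ge2^i),\qquad\|y^{[i]}_t\|\le\Gamma e^{18k}\quad(t\ge-2^i).
\]
For $t\in\Z^+$, define
\[
G^i_t:=2^{-i}\sum_{s=0}^{2^i-1}U^sy^{[i]}_{t-s}\quad(0\le i\le I),\qquad G^{I+1}_t:=U^t\bar g,\qquad e^i_t:=G^i_t-f^t.
\]
For $i\le I$ and all $t\in\Z^+$, we have
\begin{equation}\label{eq:crude}
\|e^i_t\|\le2\cdot4^ke^{18k}\eps'.
\end{equation}
Call a pair $(i,t)$ with $i\le I$ \emph{regular} if $t<t_f$ and either $i=0$ or $t\ge2^{i+1}$. For a regular pair, $\|y^{[i]}_{t+1-s}-f^{t+1-s}\|\le2\eps'$ for $0\le s\le2^i$. The sum defining $UG^i_t-G^i_{t+1}$ telescopes, so
\begin{equation}\label{eq:reg}
\|e^i_{t+1}\|\le2\eps',\qquad\|Ue^i_t-e^i_{t+1}\|=2^{-i}\big\|U^{2^i}y^{[i]}_{t+1-2^i}-y^{[i]}_{t+1}\big\|\le2^{2-i}\eps'.
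\end{equation}

\emph{Step 3: blending.} Let $q=21k$. Put $\varphi_0=0$, $\varphi_i(t)=\psi_q(t/2^i)$ for $1\le i\le I+1$, and $\varphi_{I+2}=1$. The weights $\omega_i:=\varphi_{i+1}-\varphi_i$, $0\le i\le I+1$, are non-negative and sum to one. Define $g_t:=\sum_i\omega_i(t)G^i_t$. Then $g_0=y_0$, and $Ug_t-g_{t+1}=\sum_i\Theta^i_t$, where
\begin{align*}
\Theta^i_t&:=\omega_i(t)Ue^i_t-\omega_i(t+1)e^i_{t+1}\\
&\phantom{:}=\omega_i(t)\big(Ue^i_t-e^i_{t+1}\big)+\big(\omega_i(t)-\omega_i(t+1)\big)e^i_{t+1}.
\end{align*}
By (\ref{eq:psi}), for $i\ge1$ and $t\le2^{i+1}$,
\begin{equation}\label{eq:early}
\omega_i(t)\le1-\psi_q(2)\le2^q/q!\le e^{-21k}.
\end{equation}
We bound $\sum_{i,t}\|\Theta^i_t\|$ in four parts.

(i) \emph{Regular pairs.} For $i\le I$, (\ref{eq:psi}) gives $\sum_t\omega_i(t)\le1+q2^{i+1}$, and $\omega_i$ has total variation at most $2$. By (\ref{eq:reg}), each $i$ contributes at most $(8q+8)\eps'\le9q\eps'$. The total is at most $189k^2\eps'$.

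(ii) \emph{Pairs with $1\le i\le I$ and $t<2^{i+1}$.} There are at most $2^{I+2}$ of them. By (\ref{eq:crude}) and (\ref{eq:early}), they contribute at most $2^{I+4}4^ke^{-3k}\eps'\le\eps'$.

(iii) \emph{Pairs with $i\le I$ and $t\ge t_f$.} Here $\omega_i(t)\le2^qe^{-t/2^{I+2}}$, which is summable, and (\ref{eq:crude}) does not depend on $t_f$. We choose $t_f$ so large that these pairs contribute at most $\eps'$.

(iv) \emph{Pairs with $i=I+1$.} Here $Ue^i_t=e^i_{t+1}$, and $\omega_{I+1}$ increases from $0$ to $1$. The times with $t+1\ge H$ contribute at most $\eps/2$. By (\ref{eq:early}), the others contribute at most $3R\,\omega_{I+1}(2^I)\le\eps'$.

Finally, replace $g_0$ by the identity map, which adds at most $\eps'$. We obtain
\[
\sum_{t\in\Z^+}\|Ug_t-g_{t+1}\|\le\eps/2+(189k^2+4)\eps'\le\eps.
\]

\emph{Step 4: the order.} One polynomial of degree $(I+1)q+1$ annihilates all the weights $\omega_i$. One polynomial of degree at most $2^{13}kN+\dim\V$ annihilates all the sequences $(G^i_t)_t$. The characteristic polynomial of the Kronecker product of their companion matrices annihilates every product $\omega_i(t)G^i_t$. Changing $g_0$ raises the order by at most one. Hence $(g_t)$ has order at most $\kappa_nk^2(kN+\dim\V)\le\kappa_n\vartheta^nk^{3n+3}$, and Lemma \ref{lem:seq} applies. $\Box$

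\section{Invariant set computation via immersion}\label{sec:inv}
Given an approximate immersion and a constraint set $X$, the tightened linear set of \cite{WJO} and its preimage are
\begin{equation}\label{eq:Omega}
\Omega(X):=\{\xi\in\R^m:CA^t\xi\in X\ominus F_t\ \ \forall t\in\Z^+\},\qquad Z(X):=T^{-1}(\Omega(X)).
\end{equation}
The set $\Omega(X)$ is the maximal admissible robust invariant set of $\xi^+\in A\xi+\Delta$ \cite{KG}. The immersions of Section \ref{sec:imm} do not depend on $X$, so one model serves all constraint sets in $K$.

\begin{theorem}\label{thm:inner}
Consider an $\eps$-accurate approximate immersion on $K$, such as those of Theorems \ref{thm:exist}--\ref{thm:gen}. For every $X\subseteq K$, the set $Z(X)$ is invariant for System (\ref{eq:sys}), and
\[
O_\infty(X\ominus2\eps\B_n)\subseteq Z(X)\subseteq O_\infty(X).
\]
\end{theorem}
Proof: Let $x\in Z(X)$. Then $x=CT(x)\in X\subseteq K$, so $T(f(x))\in AT(x)+\Delta$. For every $t$,
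\[
CA^tT(f(x))+F_t\subseteq CA^{t+1}T(x)+F_{t+1}\subseteq X.
\]
Hence $f(x)\in Z(X)$, which proves invariance and the second inclusion. For any $x\in K$, (\ref{eq:pred}) gives
\begin{equation}\label{eq:tube}
CA^tT(x)+F_t\subseteq f^t(x)+(F_t-F_t)\subseteq f^t(x)+2\eps\B_n.
\end{equation}
This proves the first inclusion. $\Box$

The invariance argument is that of \cite[Theorem 5]{WJO}, and the first inclusion is the added guarantee. We require the mismatch bound on $K\supseteq X$, not only on $O_\infty(X)$ as stated there, because the argument applies it to points not yet known to lie in $O_\infty(X)$.

In \cite[Theorem 4]{WJO}, the maximal set is recovered exactly for systems that are immersible into a linear system. With the other assumptions of that paper, immersibility is not needed.

\begin{theorem}\label{thm:exact}
Suppose (\textbf{A2})--(\textbf{A4}) hold, and let $K$ be as in Proposition \ref{prop:K}. For every $\eps>0$, there is an $\eps$-accurate approximate immersion on $K$ with $Z(X)=O_\infty(X)$.
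\end{theorem}
Proof: We may assume $\eps\le\eps_{\mathcal A}/4$. Apply Theorem \ref{thm:exist} with the integer $k_1$ of Proposition \ref{prop:K}, and let $x\in O_\infty(X)$. For $t\le k_1$ we have $F_t=\{0\}$, so $CA^tT(x)+F_t=\{f^t(x)\}\subseteq X$. For $t>k_1$, (\ref{eq:tube}) and Proposition \ref{prop:K} give $CA^tT(x)+F_t\subseteq X$. Hence $x\in Z(X)$. The reverse inclusion is in Theorem \ref{thm:inner}. $\Box$

This model contains more than $k_1$ delay blocks, so the dimension bounds of Theorems \ref{thm:inj} and \ref{thm:gen} are not claimed for it.

\section{Examples}\label{sec:ex}
\textbf{Example 1} We show that the exponent $n$ in Theorems \ref{thm:inj} and \ref{thm:gen} cannot be lowered. Let $n\ge2$ and $0<\eps\le R/12$. Let $c_1,\dots,c_\ell$ be the points of the lattice $24\eps\Z^n$ in $(R-6\eps)\B_n$, so that $\ell\ge(R/(48\sqrt n\,\eps))^n$. Put $K=X=\bigcup_j(c_j+6\eps\B_n)$. Choose distinct angles $\theta_j\in(0,\pi)$, and let $R_j$ be the rotation by $\theta_j$ in the first two coordinates. With $P$ the Euclidean projection onto $3\eps\B_n$, define
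\[
f(c_j+v):=c_j+\tfrac12R_j\big(v+P(v)\big),\qquad\|v\|\le6\eps,
\]
and extend $f$ continuously to $\R^n$.

\begin{proposition}\label{prop:lower}
This system is injective on $K$ and satisfies (\textbf{A1})--(\textbf{A4}), as well as (\textbf{B}$'$) with $L=3$. Every $\eps$-accurate approximate immersion on $K$ has dimension $m\ge(R/(48\sqrt n\,\eps))^n$.
\end{proposition}
Proof: The map $f$ sends each ball into itself, injectively and without expanding distances. Let $x$ and $y$ lie in different balls, whose centres are at distance $s\ge24\eps$. Then $d(x,y)\le s+12\eps\le3(s-12\eps)\le3\|x-y\|$. This gives (\textbf{B}$'$), (\textbf{A1}) and (\textbf{A4}), and (\textbf{A2}) is clear. The distance to $\mathcal A=\bigcup_j(c_j+3\eps\B_n)$ is halved at each step, which gives (\textbf{A3}).

Let $x=c_j+(3\eps,0,\dots,0)$. The first coordinate of $f^t(x)$ is a constant plus $3\eps\cos(\theta_jt)$. By (\ref{eq:pred}), the first coordinate $\zeta_t$ of $CA^tT(x)$ stays within $\eps$ of it. The averages $b_s:=s^{-1}\sum_{t<s}\zeta_te^{-\ii\theta_jt}$ therefore satisfy $\liminf_s|b_s|\ge3\eps/2-\eps>0$. The characteristic polynomial $p$ of $A$ annihilates the bounded sequence $(\zeta_t)$. Averaging this recurrence against $e^{-\ii\theta_jt}$ gives $p(e^{\ii\theta_j})b_s\to0$. Hence every $e^{\ii\theta_j}$ is an eigenvalue of $A$, and $m\ge\ell$. $\Box$

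\medskip\noindent
\textbf{Example 2} We show that a small one-step mismatch is not enough. Consider the delay model of \cite{WJO} with no coordinate removed. Thus $T=(x,f(x),\dots,f^M(x))$, $A$ is a block companion matrix, $C=[I_n\ 0]$, $B=[0\ I_n]^\top$ and $\Delta=B[-\delta,\delta]^n$ with $\delta>0$. Let $X$ be compact, and suppose $\Omega(X)$ contains a point $\xi$.

Then the sets $F_t$ are uniformly bounded, so $\sum_\ell\|CA^\ell B\|<\infty$. The triple $(A,B,C)$ is controllable and observable, so $A$ is Schur stable. As $0\in F_t$, we have $CA^t\xi\in X$ for all $t$, and in the limit $0\in X$.

This has two consequences. First, the coefficients used in the proof of \cite[Lemma 1]{WJO} consist of a single identity block. The matrix $A$ then has the eigenvalue $1$, and $\Omega(X)$ is empty for every $\delta>0$. Second, if $X$ is an annulus around the origin, then $\Omega(X)$ is empty for every $M$, every choice of coefficients and every $\delta>0$. Theorem \ref{thm:exact} applies to such a constraint set whenever (\textbf{A2})--(\textbf{A4}) hold, and it returns $O_\infty(X)$.

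\section{Conclusions}\label{sec:con}
We have shown that equicontinuity of the iterates on a compact invariant set is exactly the condition under which the accumulated mismatch of an approximate immersion can be made arbitrarily small. The tightening procedure of \cite{WJO} then loses an arbitrarily small margin. Under the assumptions of that paper, a suitable model loses nothing. For injective maps with uniformly Lipschitz iterates, the worst-case dimension is $\eps^{-n}$ up to logarithmic factors when $n\ge2$, whatever the convergence rate.

Several questions remain open. We do not know whether the logarithmic factors are necessary, or whether the settling time can be removed from Theorem \ref{thm:gen}. Our lower bound uses a disconnected set, and a system that depends on $\eps$. Finally, the lifting maps are only shown to be continuous, and we give neither a procedure to compute them from samples nor a finite description of $\Omega(X)$.

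\end{document}
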